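# The Minimax Rate for Robust Estimation of Heterogeneous Treatment Effects with an Unknown Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation (LAD) learners estimate heterogeneous treatment effects from data with outliers. They rely on a model in which the error is independent of treatment given the covariates, while its distribution may change arbitrarily from patient to patient. We determine the minimax rate in this model, up to logarithmic factors, when the propensity score and the median baseline are both unknown. The result covers every dimension and all Hölder orders of the propensity score, baseline and treatment effect, with a known or sufficiently smooth covariate density. It requires no moment conditions.

The rate has three regimes, in which the information comes from single records, close pairs and close triples. It yields a necessary and sufficient condition for attaining the oracle exponent. Whenever that condition fails, the rate is polynomially slower than the known rate for mean regression, even for Gaussian errors with an arbitrarily small fixed proportion of outliers. The optimal estimator uses the fact that the nonlinear part of the confounding bias of the LAD score is the slope of a second score, which can be learned from the data.

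## 1 Introduction

Individualized treatment decisions depend on the effect $\tau_0(x)$ of a therapy on patients with characteristics $x$. In observational data, this function must be separated from two nuisance functions, the propensity score and the baseline outcome. Both may be much less regular than $\tau_0$.

For mean regression, the problem is well understood. The A-learner, R-learner and doubly robust learners target $\tau_0$ directly, and can perform as well as an oracle who knows the nuisance functions [2–4]. Suppose that the propensity score, baseline and effect have smoothness $\alpha,\beta,\gamma$ in dimension $d$. Kennedy, Balakrishnan, Robins and Wasserman [5] showed that, when the covariate density is known or accurately estimated, the minimax rate is $n^{-\rho_{\rm mean}}$, where

$$\rho_{\rm mean}=\min\Big\{\frac{\gamma}{2\gamma+d},\ \frac{2}{2+d/\gamma+d/(\alpha+\beta)}\Big\}.$$

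Hou and Li [6] recently treated uniform and rough designs, and Liu and Neykov [7] studied global losses.

Electronic health records contain outliers whose frequency and size vary with the patient. The conditional mean may then be irregular or undefined while the conditional median is smooth. Building on Xiao, Zhang and Lu [8], Li, Wang and Tu [1] gave LAD versions of the standard learners. They showed that these target $\tau_0$ when the error is conditionally independent of treatment. Their asymptotic theory has one covariate and treats the nuisance functions as given. Other quantile-based methods allow estimated nuisance functions, but their guarantees involve estimating a conditional density or distribution function as a function of $x$ [9–12]. The model of [1] offers no smoothness with which to do this.

In this paper, we find the minimax exponent for that model. Put $\bar\alpha=\alpha/d$ and $\bar\beta=\beta/(2\beta+d)$. The exponent is

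$$\rho^*=\min\{\rho_1,\max(\rho_2,\rho_3)\},\tag{1}$$

where

$$\rho_1=\frac{\gamma}{2\gamma+d},\qquad \rho_2=\frac{2+\bar\beta d/\alpha}{2+d/\gamma+d/\alpha},\qquad \rho_3=\frac{3+3\bar\beta+2\bar\beta d/\alpha}{4+d/\gamma+2d/\alpha}.$$

Several of our tools come from earlier work. Undersmoothed projections computed on separate folds are due to [13,14]. Learning a score from the data is the idea of adaptive estimation [15,16]. The lower bound uses moment matching [17], correlated nuisance perturbations [5,18], and a decomposition into clusters of nearby records [19]. The new ingredients are the conversion of bias into slope in Section 2.2, and a lower-bound construction that uses Diophantine approximation to respect the median constraint at every $x$.

## 2 Proposed Methods

### 2.1 Models and Assumptions

We observe $n$ independent copies of $(X,T,Y)$, with $X\in[0,1]^d$, $T\in\{\pm1\}$ and

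$$Y=b_0(X)+\frac T2\tau_0(X)+\varepsilon .$$

Write $D=(T+1)/2$ and $p(x)=P(D=1\mid X=x)$. Fix $\alpha,\beta,\gamma>0$ and $L\ge3$.

*Assumption 1 (Ignorability).* The potential outcomes are independent of $T$ given $X$.

*Assumption 2 (Positivity).* $1/L\le p\le1-1/L$.

*Assumption 3 (Conditionally independent error).* The error $\varepsilon$ is independent of $T$ given $X$.

Thus $\tau_0$ is the effect on every conditional quantile, and it is the conditional average treatment effect whenever means exist. We center the error at its median and impose three conditions.

- **C1.** The functions $p,b_0,\tau_0$ have Hölder norms at most $L$, of orders $\alpha,\beta,\gamma$ respectively.
- **C2.** For every $x$, $P(\varepsilon\le0\mid X=x)=1/2$. On $[-1/L,1/L]$, the conditional law of $\varepsilon$ has a density between $1/L$ and $L$.
- **C3.** The covariate has a known density $q$ between $1/L$ and $L$.

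Let $\mathcal P$ be this model. Nothing else is assumed about the tails of the error or its dependence on $x$. Remark 3 relaxes C3.

Constants $c,C>0$ depend only on the fixed parameters. We write $u\asymp v$ for equality up to constants, and $u\lesssim v$ for $u\le v\log^Cn$. All statements concern large $n$.

### 2.2 Score Equations under the $L_1$ Loss

For estimation we may assume $\beta\le\gamma$. Otherwise we replace $\beta$ by $\gamma$, which leaves $\rho^*=\rho_1$ unchanged. Set

$$r=n^{-\rho^*},\qquad\delta=n^{-\bar\beta},\qquad\omega=\delta\log^3n.$$

Let $g$ be a pilot estimate of the control median $b_0-\tau_0/2$. For a candidate effect $\tau$, define

$$R=Y-g(X)-D\tau(X),\qquad t=\tau_0-\tau,\qquad W=R-Dt(X).$$

Given $X=x$, the variable $W$ is independent of $D$ and has median $v_0=b_0-\tau_0/2-g$. Let $F_x$ be its distribution function, and let $E_x$ denote conditional expectation. For bounded $\psi$ and any working propensity score $\bar p$,

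$$E_x[(D-\bar p)\psi(R)]=(p-\bar p)E_x\psi(W)+p(1-\bar p)E_x[\psi(W+t)-\psi(W)].\tag{2}$$

The first term is the confounding bias, and the second carries the signal. The LAD score uses $\psi=\frac12\operatorname{sgn}$, for which $E_x\psi(W)=F_x(v_0)-F_x(0)$.

Let $k$ be the uniform density on $[-2\omega,2\omega]$. For $|v|\le2\omega$, define

$$\chi_v(y)=1(y\le v)-1(y\le0)-vk(y),\qquad \psi_v(y)=\int_{-\infty}^y\chi_v .$$

Both functions vanish outside $[-2\omega,2\omega]$. The first has total variation at most 3, and $|\psi_v|\le C\omega$. For small $v_0$ and $t$, Condition C2 therefore gives

$$F_x(v)-F_x(0)=vE_xk(W)+E_x\chi_v(W),\tag{3}$$

$$E_x[\psi_v(W+t)-\psi_v(W)]=t\{E_x\chi_v(W)+O(|t|)\}.\tag{4}$$

*Remark 1.* The quantity $E_x\chi_v(W)$ appears in both equations. In (3), it is the part of the LAD bias that a linear correction misses. In (4), it is the slope of another score. Where it is small, we use a corrected LAD score. Where it is large, we use $\psi_v$.

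### 2.3 A Computational Algorithm

All side lengths are rounded down to powers of two. We work on a dyadic cube $Q$ of side $h\asymp r^{1/\gamma}$ and center $x_Q$. We fit $\tau=\phi^\top\vartheta$, where $\phi$ lists the monomials of degree less than $\gamma$ in $(x-x_Q)/h$. Define

$$N=nh^d,\quad n\ell_0^d\asymp\frac1{Nr^2},\quad \ell_j=2^{-j}\ell_0,\quad\eta_j=\ell_j^\alpha,\quad\mu_j=n\ell_j^d,\quad\Theta=\frac{\eta_0\delta}{r}.$$

Split the data into $\lceil\log^3n\rceil$ folds of common size $n'$. Let $\Pi_j$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree less than $\alpha$ on dyadic cubes of side $\ell_j$. From one fold, compute

$$\hat p_j(x)=\frac1{n'}\sum_i\Pi_j(x,X_i)\frac{D_i}{q(X_i)},\qquad \hat\Delta_j=\hat p_j-\hat p_{j-1}\ \ (j\ge1),\qquad\hat\Delta_0=\eta_0 .$$

Their expectations $p_j$ and $\Delta_j$ satisfy $|p_j-p|+|\Delta_j|\le C\eta_j$.

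We solve a score equation by $\lceil C\log n\rceil$ updates with a small constant step $\lambda$:

$$\vartheta\leftarrow\vartheta+\frac{\lambda}{n'h^d}\sum_i1_Q(X_i)\tilde\phi(X_i)S_i(\vartheta).\tag{5}$$

Each update uses three new folds: one for the sum, one for the factor $D-\hat p$, and one for any factor $\hat\Delta$. Every other step also uses new folds.

**Algorithm 1.**

1. **Pilot estimation.** On each dyadic cube of side $\asymp\delta^{1/\beta}$ and in each arm, fit a polynomial $v$ of degree less than $\beta$. Choose it to minimize the largest absolute sample average of $1_A(X)\{1(Y\le v(X))-\frac12\}$ over subcubes $A$. Let $g$ be the control fit. Initialize $\phi^\top\vartheta$ at the $L_2(Q)$ projection of the difference between the two fits.

2. **LAD estimation.** Run (5) with $\tilde\phi=\phi$ and $S=\frac12(D-\hat p_0)\operatorname{sgn}R$. If $\rho^*\le\rho_2$, go to Step 6.

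3. **Measuring nonlinearity.** Choose $J$ with $\eta_J\asymp r/\delta$. Divide $Q$ into cells $B$ of side $h_1\asymp(\delta/\Theta)^{1/\beta}$. Use the coordinates $z=(x-x_B)/h_1\in[-\frac12,\frac12]^d$, where $x_B$ is the center of $B$. Let $\mathcal V$ be a minimal sup-norm $(\delta/\Theta)$-net of the polynomials of degree less than $\beta$ bounded by $2\omega$ on $B$. With $\tau$ from Step 2 and $\hat\Delta_j$ from a separate fold, compute
$$\hat A(j,\nu,\chi)=\frac1{n'h_1^d}\sum_i1_B(X_i)z_i^\nu\hat\Delta_j(X_i)\chi(R_i).$$
Here $0\le j\le J$, the multi-index satisfies $|\nu|\le\log_2n$, and $\chi$ is either $\omega k$ or $\chi_{v(X_i)}$ with $v\in\mathcal V$.

4. **Score selection.** In each cell, let $(j,\nu,v)$ maximize $|\hat A(j,\nu,\chi_v)|$, and call the signed value $\hat A$. Fix a large constant $\kappa$.

   If $|\hat A|>r\log^\kappa n$, use
$$S=\frac{z^\nu(D-\hat p_{2J-j})\,\hat\Delta_j\,\psi_{v(X)}(R)}{\hat A\,\tilde p(1-\tilde p)},\tag{6}$$
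where $\tilde p$ is a separate projection estimate of $p$ at side length $n^{-1/(2\alpha+d)}$.

   Otherwise use
$$S=\tfrac12(D-\hat p_0-\zeta)\operatorname{sgn}R,\tag{7}$$
where $\zeta=\sum_{|\nu'|<\beta}\zeta_{\nu'}z^{\nu'}$ solves
$$\sum_{|\nu'|<\beta}\zeta_{\nu'}\hat A(0,\nu+\nu',\omega k)=\eta_0\sum_{j=1}^J\hat A(j,\nu,\omega k)\quad\text{for all }|\nu|<\beta.\tag{8}$$
Take $\zeta=0$ if this system is singular.

5. **Refinement.** Run (5) again with the selected scores and with $\tilde\phi=\phi(x_B)$ on $B$.

6. **Aggregation.** Repeat the procedure on new folds to obtain $2\lceil\log n\rceil+1$ independent fits on every cube $Q$. Return their pointwise median $\hat\tau$.

## 3 Asymptotic Properties of $\hat\tau(x)$

**Theorem 1.** *There is a constant $C$ such that*

$$\sup_{P\in\mathcal P}P\big(\|\hat\tau-\tau_0\|_\infty>n^{-\rho^*}\log^Cn\big)\to0 .$$

The next theorem shows that the exponent cannot be improved, even at a single point.

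**Theorem 2.** *Let $q\equiv1$, $x_0\in[0,1]^d$ and $\xi\in(0,1)$. Let $\mathcal P_\xi\subset\mathcal P$ consist of the laws whose conditional error distributions have the form $(1-\xi)N(0,1)+\xi Q_x$. There is a constant $C$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P_\xi}P\big(|\tilde\tau-\tau_0(x_0)|>n^{-\rho^*}\log^{-C}n\big)\ge\tfrac12,$$

*where the infimum is over all estimators.*

**Corollary 1.** *The minimax exponent equals the oracle exponent $\gamma/(2\gamma+d)$ if and only if*

$$\frac{\gamma}{2\gamma+d}\le\bar\beta+\bar\alpha\max\Big\{1,\frac{2+\bar\beta}{2+2\bar\alpha}\Big\}.\tag{9}$$

*Whenever (9) fails, $\rho^*<\rho_{\rm mean}$.*

*Remark 2.* When $\bar\alpha\ge\bar\beta/2$, the right side of (9) is $\alpha/d+\beta/(2\beta+d)$. For mean regression it is $\alpha/d+\beta/d$. Undersmoothing thus retains its full benefit for the propensity score, but the median baseline contributes only its ordinary estimation exponent.

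*Remark 3.* Theorem 1 also holds when $q$ is unknown and has Hölder norm of order $\gamma$ at most $L$. The algorithm uses $q$ only in the propensity estimates. Substituting an independent estimate with uniform error $\lesssim r$ adds a term $\lesssim r$ to their bias. This is harmless in Step 2. In later steps it is smaller than $\eta_{2J}\asymp r/(\delta\Theta)$, by Property 1 in the Appendix.

## 4 A Numerical Comparison

The table evaluates the exponents in four settings.

| $(d,\alpha,\beta,\gamma)$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho^*$ | $\rho_{\rm mean}$ |
|---|---|---|---|---|---|
| $(4,1,1,4)$ | .333 | .381 | .372 | .333 | .333 |
| $(10,1,3,15)$ | .375 | .306 | .296 | .306 | .375 |
| $(20,2,2,10)$ | .250 | .202 | .189 | .202 | .222 |
| $(10,\frac12,10,20)$ | .400 | .385 | .390 | .390 | .400 |

In the first setting, robustness has no polynomial cost. In the second, the oracle exponent is attainable for a smooth mean but not for a smooth median. In the third, neither model attains it. The fourth lies in the regime that uses Steps 3–5. Their gain is numerically small, but it closes the gap to the lower bound.

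## 5 Discussion

Conditional independence of the error allows a smooth effect to be estimated faster than a rough baseline, without moments and without a model for the error law. Equation (1) says how much faster. The assumption also has a less expected consequence. Both arms share one error law, so an irregularity that biases the LAD score also provides information about the shift between the arms.

We have not determined the logarithmic factors, and the algorithm uses the smoothness orders. The rate under an unknown, rough covariate density remains open. The procedure was designed to establish the rate, and we have not studied its finite-sample performance.

## Appendix A. Derivation and Proofs

### A.1. Basic properties of the tuning parameters

Put $\mu=n(r/\delta)^{d/\alpha}$ and

$$I_1=Nr^2,\qquad I_2=N\mu r^2,\qquad I_3=N\mu^2r^4/\delta^3 .$$

These quantities measure the information in single records, pairs and triples. Substitution shows that

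$$I_i\asymp n^{c_i(\rho_i-\rho^*)}\quad\text{with }c_i>0.\tag{10}$$

**Property 1.** *We have $\mu_0\le C$. If $\rho^*\le\rho_2$, then $\Theta\le C$. If $\rho^*>\rho_2$, then $\bar\alpha<\bar\beta/2$ and*

$$n^c\le\Theta\le Cn^{\bar\alpha(\bar\beta/2-\bar\alpha)},\qquad\eta_0\le C\Theta^{-4},$$

$$\mu_J^2\eta_J^2\ge c\delta\mu_0,\qquad nh_1^d\mu_J\ge c\delta/r^2,\qquad\Theta h_1^\gamma\le Cr.\tag{11}$$

*Proof of Property 1.* By definition, $\mu_0\asymp1/I_1$ and $\Theta^{1/\bar\alpha}\asymp\mu_0/\mu\asymp1/I_2$. This gives the first two claims and the lower bound on $\Theta$.

Suppose $\rho^*>\rho_2$. Then $\rho^*\le\rho_3$, so $I_3\ge c$. Since $\mu_J\asymp\mu$, this is the first inequality in (11). Equivalently,

$$\mu_J\eta_J^2\ge c\delta\Theta^{1/\bar\alpha}.\tag{12}$$

Now $\mu_J\le C\Theta^{-1/\bar\alpha}$ and $\eta_J\le\eta_0\le Cn^{-\bar\alpha}$. Hence $\Theta^{2/\bar\alpha}\le Cn^{\bar\beta-2\bar\alpha}$. It follows that $\bar\alpha<\bar\beta/2$, that $\Theta\le Cn^{\bar\alpha/4}$, and that $\eta_0\le C\Theta^{-4}$.

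The second inequality in (11) follows from (12), because $nh_1^d\asymp\delta^{-2}\Theta^{-d/\beta}$ and $d/\beta<1/\bar\alpha$. Finally, $\beta\le\gamma$ gives $\Theta h_1^\gamma\le C\delta^{\gamma/\beta}\le Cn^{-\rho_1}\le Cr$. ∎

*Proof of Corollary 1.* The inequalities $\rho_2\ge\rho_1$ and $\rho_3\ge\rho_1$ rearrange to the two alternatives in (9).

If (9) fails, then $\beta<\gamma$. Property 1 gives $\Theta\le Cn^{\bar\beta^2/16}$ and $\ell_0^\beta\le Cn^{-\beta/d}\le C\delta n^{-2\bar\beta^2}$. Thus

$$\ell_0^{\alpha+\beta}/r=\Theta\ell_0^\beta/\delta\le n^{-c}.$$

As $n^2r^{2+d/\gamma}\ell_0^d\asymp1$, this implies $\rho^*<2/\{2+d/\gamma+d/(\alpha+\beta)\}$. Also $\rho^*<\rho_1$. ∎

### A.2. The upper bound

The proof of Theorem 1 uses four lemmas. Each step is analyzed conditionally on the earlier steps, and all bounds are uniform over $\mathcal P$.

**Lemma 1.** *With probability tending to one, both pilot fits are uniformly within $\omega$ of the corresponding conditional medians.*

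*Proof of Lemma 1.* With probability tending to one, each pilot cube contains $\asymp\delta^{-2}/\log^3n$ records from each arm. Subcubes and polynomial subgraphs form VC classes. By the VC inequality and a union bound, the empirical and population criteria differ uniformly by at most $C\delta\log^2n$.

At the Taylor polynomial $v^*$ of the median, the population criterion is $O(\delta)$. Suppose $\|v-v^*\|_\infty\ge\omega/2$. By equivalence of norms on polynomials, $v-v^*$ has constant sign and modulus at least $\omega/4$ on a subcube of fixed relative volume. By C2, the population criterion at $v$ is then at least $c\omega$. Such a $v$ cannot be the minimizer. ∎

From now on, $\|v_0\|_\infty\le\omega$.

**Lemma 2.** *Let $\Psi(X,D,Y)$ vanish for $X\notin Q$ and satisfy $E[\Psi^2\mid X,D]\le V$. Let $\zeta$ be bounded. Using three independent folds, form*

$$U=\frac1{n'h^d}\sum_i\{D_i-\hat p_l(X_i)-\zeta(X_i)\}\hat\Delta_j(X_i)\Psi_i .$$

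*Then $\operatorname{Var}U\lesssim V/(N\mu_l\mu_j)$. Without the factor $\hat\Delta_j$, the bound is $V/(N\mu_l)$.*

*Proof of Lemma 2.* The kernel $\Pi_j$ is bounded by $C\ell_j^{-d}$ and vanishes unless its arguments share a cube. It is also an orthogonal projection. Therefore, for any fixed function $a$,

$$E\hat p_j(x)^2\lesssim1/\mu_j,\qquad\operatorname{Var}\int a\hat p_j\le C\|a\|_2^2/n'.$$

The same bounds hold for $\hat\Delta_j$. The first bound controls the expected variance of $U$ given the two training folds.

The conditional mean of $U$ has the form $\int_Q(a_0+a_1\hat p_l)\hat\Delta_j$, with $|a_0|,|a_1|\le CV^{1/2}h^{-d}$. Apply the second bound to $\hat p_l$ given $\hat\Delta_j$, and then to $\hat\Delta_j$. The two contributions are $\lesssim V/(N\mu_j)$ and $\lesssim V/N$. The case without $\hat\Delta_j$ is the same. ∎

Let $\phi^\top\vartheta^*$ be the Taylor polynomial of $\tau_0$ at $x_Q$.

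**Lemma 3.** *Let $\mathcal E\ge1/n$. Suppose that (5) starts in a ball about $\vartheta^*$ of radius $R_0\le1$, where $\mathcal E\log n=o(R_0)$. Suppose that on this ball the increment, divided by $\lambda$, has variance at most $\mathcal E^2$ and mean*

$$H(\vartheta)(\vartheta^*-\vartheta)+o(|\vartheta^*-\vartheta|)+O(\mathcal E),$$

*where $H(\vartheta)$ is symmetric with eigenvalues in $[c,C]$ and the $o$ term is uniform as $n\to\infty$. Then the final error is $O(\mathcal E\log n)$ with probability tending to one.*

*Proof of Lemma 3.* By Chebyshev's inequality, the noise in an update started inside the ball exceeds $\mathcal E\log n$ with probability $O(\log^{-2}n)$. Otherwise, for small $\lambda$, an error $e$ becomes at most $(1-c')e+C\mathcal E\log n$, and the iterate stays in the ball. Take a union bound and iterate. ∎

For a cell $B$, write $\langle a\rangle=h_1^{-d}\int_Baq\,dx$, and define

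$$A(j,\nu,\chi)=\langle z^\nu\Delta_jE_x\chi(W)\rangle .$$

**Lemma 4.** *Suppose that $\rho^*>\rho_2$ and that Step 2 leaves $|t|\le Cr\Theta^2$ on $Q$. With probability tending to one, $|\hat A(j,\nu,\chi)-A(j,\nu,\chi)|\lesssim r$ simultaneously for all cells and indices in Step 3.*

*Proof of Lemma 4.* There are at most $n^C$ cells and indices. With probability tending to one, the training fold has at most $C\log n$ records in each cube of side $\ell_0$, and at most $Cn'h_1^d$ in each cell. Then $\|\hat\Delta_j\|_\infty\lesssim1/\mu_J$ and $\langle|\hat\Delta_j|\rangle\le C$.

Condition on this fold. Since $E_x\chi(R)^2\le C\omega$, inequality (11) bounds the summands of $\hat A$ and their total variance, respectively, by

$$\lesssim\frac1{nh_1^d\mu_J}\le Cr\qquad\text{and}\qquad\lesssim\frac{\omega}{nh_1^d\mu_J}\lesssim r^2 .$$

By Bernstein's inequality, $\hat A$ is uniformly within $\lesssim r$ of $\langle z^\nu\hat\Delta_jE_x\chi(R)\rangle$.

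For $j\ge1$, this last quantity is an average over the training fold of terms bounded by $C\omega h_1^{-d}1_B$. A second application of Bernstein's inequality replaces $\hat\Delta_j$ by $\Delta_j$, at a cost $\lesssim\omega(nh_1^d)^{-1/2}\lesssim r$.

Finally, bounded variation gives $|E_x\chi(R)-E_x\chi(W)|\le C|t|$. This contributes at most $C\eta_0r\Theta^2\le Cr$. ∎

*Proof of Theorem 1.* We first analyze Step 2. By (2) and C2, its score has conditional mean $O(\eta_0\omega)+s(x)t(x)$, with $c\le s\le C$, whenever $t$ is small. The Taylor remainder of $\tau_0$ is $O(r)$. Lemma 2 gives variance $\lesssim1/(N\mu_0)\asymp r^2$. By Lemma 3, the error after Step 2 is $\lesssim r(1+\Theta)$. This suffices when $\rho^*\le\rho_2$.

Suppose now that $\rho^*>\rho_2$. We verify the conditions of Lemma 3 for Step 5 on the ball $|\vartheta-\vartheta^*|\le r\Theta^2$, which contains the result of Step 2. On this ball, $\eta_0|t|\le Cr$. We claim that in every cell the score, averaged over the training folds of the update, satisfies

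$$\langle E_xS\rangle=e_B+\langle st\rangle\tag{13}$$

for a number $e_B$ and a function $s$ with

$$|e_B|\lesssim r,\qquad c\le\langle s\rangle\le C,\qquad|\langle z^{\nu'}s\rangle|\le C\ \text{ for all }\nu',\qquad|s|\le C\Theta.\tag{14}$$

*Cells using (6).* The first term of (2) gives

$$|e_B|\le C\eta_j\eta_{2J-j}\omega^2/|\hat A|=C\eta_J^2\omega^2/|\hat A|\lesssim r.$$

Bernstein's inequality gives $\|\tilde p-p\|_\infty\lesssim n^{-\bar\alpha/(1+2\bar\alpha)}$ with probability tending to one. Since $\bar\alpha<1/4$ and $\Theta\le Cn^{\bar\alpha/4}$,

$$\frac{p(1-p_{2J-j})}{\tilde p(1-\tilde p)}=1+O(1/\Theta).$$

By (4), the second term of (2) therefore contributes $st$, where

$$s=\frac{z^\nu\Delta_jE_x\chi_v(W)+O(\eta_0|t|+\eta_0\omega/\Theta)}{\hat A}=\frac{z^\nu\Delta_jE_x\chi_v(W)}{\hat A}+o(1)$$

for large $\kappa$. Thus $|s|\le C\Theta$ and

$$\langle z^{\nu'}s\rangle=A(j,\nu+\nu',\chi_v)/\hat A+o(1).$$

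Take $\kappa$ larger than the logarithmic power in Lemma 4. For $\nu'=0$, the right side is then $1+o(1)$. For $|\nu+\nu'|\le\log_2n$, it is bounded because $|\hat A|$ is the maximum. For larger indices, it is bounded because $|z^{\nu+\nu'}|\le1/n$. This proves (14).

*Cells using (7).* Here Lemma 4 gives $|A(j,\nu,\chi_v)|\lesssim r$ for all indices. Let $\zeta^*$ be the projection of $p_J-p_0$ onto polynomials of degree less than $\beta$ on $B$, with weight $qE_xk(W)\in[c,C]$. Then $\|\zeta^*\|_\infty\le C\eta_0$.

After division by $\eta_0\omega$, system (8) estimates the normal equations for $\zeta^*$. The matrix has error $\lesssim1/\Theta$, and the right side has error $\lesssim\eta_J$. Hence $\|\zeta-\zeta^*\|_\infty\lesssim\eta_J$ and $\|\zeta\|_\infty\le C\eta_0$.

By (2), equation (13) holds with $c\le s\le C$ and

$$e_B=\langle(p-p_0-\zeta)\{F_x(v_0)-F_x(0)\}\rangle .$$

The pilot $g$ is a polynomial on $B$, so some $v\in\mathcal V$ is within $C\delta/\Theta$ of $v_0$. Replacing $v_0$ by $v$ costs $C\eta_0\delta/\Theta=Cr$. Replacing $p$ by $p_J$ costs $C\eta_J\omega\lesssim r$. By (3) and the definition of $\zeta^*$, what remains is

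$$\sum_{j=1}^JA(j,0,\chi_v)-\sum_{|\nu|<\beta}\frac{\zeta_\nu}{\eta_0}A(0,\nu,\chi_v)+\langle(\zeta^*-\zeta)vE_xk(W)\rangle .$$

Each term has modulus $\lesssim r$, which proves (14).

*Combining the cells.* Expand $t$ about $x_B$. Its derivatives of order $i<\gamma$ are at most $Ch^{-i}(|\vartheta-\vartheta^*|+r)$, and its Taylor remainder is $O(h_1^\gamma)$. By (11), $\Theta h_1^\gamma\le Cr$ and hence $h_1/h\to0$. So (14) gives

$$\langle st\rangle=\langle s\rangle\phi(x_B)^\top(\vartheta^*-\vartheta)+o(|\vartheta^*-\vartheta|)+O(r).$$

The mean increment has the form required in Lemma 3, with

$$H=\sum_B(h_1/h)^d\langle s\rangle\phi(x_B)\phi(x_B)^\top .$$

Comparison with a Riemann sum shows that its eigenvalues lie in $[c,C]$.

For the variance, group the cells by score type and by $j$, which gives $O(\log n)$ groups. The cells using (7) contribute $\lesssim r^2$, as in Step 2. For (6), apply Lemma 2 with $V\le C\omega^3/r^2\lesssim\delta/\eta_J^2$. Since $\mu_j\mu_{2J-j}=\mu_J^2$, inequality (11) bounds the variance by

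$$\lesssim\frac{\delta}{N\mu_J^2\eta_J^2}\le\frac C{N\mu_0}\asymp r^2 .$$

Lemma 3 now gives a final error $\lesssim r$.

In both cases, one run has uniform error $\lesssim r$ on $Q$, except with probability $\epsilon_n\to0$. The median in Step 6 fails on $Q$ with probability at most $2(4\epsilon_n)^{\log n}$. A union bound over the $O(n)$ cubes completes the proof. ∎

### A.3. The lower bound

We construct two priors, indexed by $\sigma\in\{0,1\}$, that give different values of $\tau_0(x_0)$ but nearly the same distribution of the data. We keep $r$, $\delta$, $\mu$ and $I_1,I_2,I_3$. Other notation is local to this subsection.

Let $h=r^{1/\gamma}$, $N=nh^d$ and $Q=\{x:\|x-x_0\|_\infty\le h\}$. Let $\Upsilon$ be a smooth function with values in $[0,1]$, supported in $[-1,1]^d$, with $\Upsilon(0)=1$.

We may take $\xi$ small. Fix a smooth, positive, symmetric density $f$, with distribution function $F$, such that:

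- $f$ is constant near zero, and $1/3<f<3$ on $[-1/3,1/3]$;
- $|f^{(i)}|\le Cf$ for $i\le5$;
- $f$ is at least $1-\xi/2$ times the standard normal density.

To obtain one, mix the normal density with a small logistic component, raise the mixture smoothly to its maximum on a short interval about zero, and renormalize.

If $\rho^*=\rho_1$, take $p=1/2$, $b_0=0$, error density $f$, and $\tau_0=\sigma(r/\log n)\Upsilon((x-x_0)/h)$. The squared Hellinger distance between the two samples is $O(Nr^2/\log^2n)\to0$. This proves Theorem 2 in that case.

Assume from now on that $\rho^*=\max(\rho_2,\rho_3)<\rho_1$. Then $\beta<\gamma$ and $\rho^*>\bar\beta$. Put

$$h_0=\delta^{1/\beta},\qquad\ell=(r/\delta)^{1/\alpha},\qquad\eta=\ell^\alpha/\log n .$$

Then $\mu=n\ell^d$, and (10) gives

$$\mu\le n^{-c},\qquad N\mu\eta^2\delta^2+N\mu^2\eta^4\delta\to0.\tag{15}$$

Also $\ell=o(h_0)$ and $h_0=o(h)$.

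Take smooth nonnegative bumps $\phi_k$ on a grid of spacing $h_0$, and $\varphi_j$ on a grid of spacing $\ell$. Each family consists of translates of one rescaled function, supported on cubes of twice the spacing. Choose them so that $\sum_k\phi_k=1$ and $\sum_j\varphi_j^2=1$. Retain only the bumps whose supports meet $Q$, and put

$$u(x)=\sum_k\theta_k\phi_k(x),\qquad K=\lceil\log n\rceil .$$

**Lemma 5.** *There are laws $\pi_0,\pi_1$ on $[-\delta/(2K),\delta/(2K)]$ with equal moments of all orders below $K$, and a number $s$ with $\delta\lesssim s\le\delta/K$, such that the following holds. For $x\in Q$, there are a function $G_x$ and coefficients $e_k(x)\in[-1,1]$, measurable in $x$ and free of $(\sigma,\theta)$, for which*

$$G_x(y)-\sum_ke_k(x)\theta_k=y-u(x)+\sigma s\qquad\text{when }|y-u(x)|\le s,\tag{16}$$

*provided that every $\theta_k$ lies in the support of $\pi_\sigma$. Moreover, $|G_x^{(i)}|\lesssim\delta^{1-i}$ for $0\le i\le4$, and $e_k(x)=0$ when $\phi_k(x)=0$.*

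*Proof of Lemma 5.* Set

$$\delta_1=\delta/K^2,\qquad M=(2^{d+2}K)^{2^d},\qquad s_0=1/(16M),\qquad s=\delta_1s_0 .$$

Let $B_K$ be the density of a sum of $K$ independent uniform variables on $[-\frac12,\frac12]$. Let $\pi_\sigma$ put mass $B_K(i+\sigma s_0)$ at $\delta_1(i+\sigma s_0)$, for $i\in\mathbb Z$. The Fourier transform of $B_K$ has zeros of order $K$ at the nonzero multiples of $2\pi$. Hence the periodic function $z\mapsto\sum_i(i+z)^lB_K(i+z)$ is constant for $l<K$. This proves that both measures are probability laws and that their moments agree.

At most $2^d$ bumps are nonzero at $x$. By Dirichlet's simultaneous approximation theorem, there are integers $1\le m\le M$ and $m_k$ with

$$|m\phi_k(x)-m_k|\le(2^{d+2}K)^{-1}.$$

Take the least such $m$. Since $\sum_k\phi_k(x)=1$, we have $\sum_km_k=m$. Put $e_k=\phi_k-m_k/m$. Then

$$\frac{my}{\delta_1}\equiv\frac m{\delta_1}\Big(y-u+\sigma s+\sum_ke_k\theta_k\Big)\pmod 1 .$$

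For $|y-u|\le s$, the right side has modulus at most $\frac1{16}+\frac1{16}+\frac18=\frac14$. Let $\mathcal S$ be a smooth 1-periodic function equal to the identity on $[-\frac14,\frac14]$. Then $G_x(y)=(\delta_1/m)\mathcal S(my/\delta_1)$ has the stated properties. ∎

**The target laws of the two arms.** Under prior $\sigma$, draw the $\theta_k$ independently from $\pi_\sigma$. Let $a$ be a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $A=\log^{-\kappa}n$, with $\kappa$ chosen below. Suppressing $x$, and writing $t\in\{\pm1\}$ for the arm, define

$$\epsilon=\eta A\,\Upsilon\Big(\frac{x-x_0}h\Big),\qquad V(y)=\epsilon f(y)\Big\{a(y/\delta)G_x(y)-\sum_ke_k\theta_k\Big\},$$

$$F^u=F-uf,\qquad F_t=F^u+tV .$$

Outside $Q$, set $V=0$. The functions $F_t$ are affine in $\theta$ and do not involve $\sigma$. Nevertheless, (16) shows that $F_t$ equals $1/2$ at $u-t\epsilon\sigma s/(1+t\epsilon)$. This point is $b+t\tau/2$, where

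$$\tau=-\frac{2\sigma s\epsilon}{1-\epsilon^2},\qquad b=u+\frac{\sigma s\epsilon^2}{1-\epsilon^2}.\tag{17}$$

In particular, $|\tau|\le C\eta A\delta$ and $|b-u|\le C\eta^2A^2\delta$.

The $F_t$ are not shifts of one another. We realize them as averages of laws that do satisfy Assumption 3. Define

$$U_t(w)=F_t(w+t\tau/2),\qquad\bar F=\tfrac12(U_1+U_{-1}),$$

$$F^\circ(w)=\tfrac12\sum_tF^u(w+t\tau/2)-(b-u)f(w),$$

$$H_1=\frac{U_1-U_{-1}}\eta,\qquad H_2=\Big(\frac2{\eta^2}-1\Big)(\bar F-F^\circ).$$

The functions $U_t$, $\bar F$ and $F^\circ$ all equal $1/2$ at $b$. Hence $H_1(b)=H_2(b)=0$. Outside $Q$, both $H_i$ vanish identically.

**Fine-scale confounding.** On the support of $\varphi_j$, the functions $b,H_1,H_2$ depend only on $\sigma$ and at most $3^d$ coordinates of $\theta$. Let $\mathcal I_j$ be the set of possible values of this local configuration under either prior. Then $|\mathcal I_j|\lesssim1$. For $\iota\in\mathcal I_j$, denote the corresponding functions by $b^\iota$ and $H_i^\iota$. Define, with the removable singularity filled in,

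$$H_i^\iota[v](w)=H_i^\iota(w)+(b^\iota-v)\,a(w/\delta)\frac{H_i^\iota(w)}{w-b^\iota}.$$

This function is affine in $v$ and equals $H_i^\iota$ when $v=b^\iota$. It vanishes at $w=v$ for real $|v|\le\delta$.

Draw independent uniform signs $\xi_{j\iota}$ and $\xi'_{j\iota}$, and let $\iota(j)$ be the true local configuration. Put

$$\Xi_x[v]=\sum_{j:\varphi_j(x)\ne0}\ \sum_{\iota\in\mathcal I_j}\big\{\xi_{j\iota}\varphi_j(x)H_1^\iota[v]+\xi'_{j\iota}H_2^\iota[v]\big\},$$

$$\lambda_j=\tfrac12\xi_{j\iota(j)}(1+\xi'_{j\iota(j)}),\qquad Z(x)=\eta\sum_j\lambda_j\varphi_j(x).$$

The data-generating law has $p=(1+Z)/2$, $b_0=b$ and $\tau_0=\tau$. Given $X=x$, the variable $Y-T\tau/2$ is independent of $T$ and has distribution function

$$\mathcal F_x=\bar F+\Xi_x[b].$$

Because $\Xi_x[v]$ contains every configuration, its law does not reveal the true one. The law of $Z$ does not reveal it either.

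**Lemma 6.** *For large $\kappa$, every law constructed above belongs to $\mathcal P_\xi$. Moreover, uniformly over the signs and over complex $|v|\le2\delta$,*

$$|\Xi_x[v]^{(i)}(w)|\le o(1)\{\delta f(w)+\delta^{1-i}1(|w|\le3\delta)\},\qquad i=0,1,2.\tag{18}$$

*Proof of Lemma 6.* Call the expression in braces $E_i(w)$. The logarithmic powers in this proof do not depend on $\kappa$.

Lemma 5 gives $|V^{(i)}|\lesssim\eta AE_i$ for $i\le4$, with $2\delta$ in place of $3\delta$. We have

$$\eta H_1(w)=F^u(w+\tau/2)-F^u(w-\tau/2)+V(w+\tau/2)+V(w-\tau/2),$$

$$(\bar F-F^\circ)(w)=\tfrac12\{V(w+\tau/2)-V(w-\tau/2)\}+(b-u)f(w).$$

The mean value theorem and the bounds after (17) give $|H_1^{(i)}|+|H_2^{(i)}|\lesssim AE_i$ for $i\le3$.

If $H(b)=0$, then $H(w)/(w-b)=\int_0^1H'(b+z(w-b))\,dz$. So each $H_l^\iota[v]$ has $i$th derivative $\lesssim AE_i$ for $i\le2$. The number of terms in $\Xi_x$ is $\lesssim1$. A large $\kappa$ therefore yields (18), and also $|V^{(i)}|\le o(\eta)E_i$.

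It follows that $\mathcal F_x$ has limits 0 and 1 and has density $(1+o(1))f$ uniformly. Also $\mathcal F_x(b)=1/2$. The error thus has median zero and density $(1+o(1))f$, which gives C2 and the required mixture form.

Finally, $Z$, $u$ and $\tau$ have amplitudes $o(\ell^\alpha)$, $o(h_0^\beta)$ and $o(h^\gamma)$ at their respective scales. Their Hölder norms therefore tend to zero. The same holds for $b-u$ at order $\gamma$, and hence at order $\beta$. ∎

Now condition on the covariates. Records farther than $2h$ from $x_0$ in the sup norm have the same law throughout and can be discarded. Join two remaining records if their sup-norm distance is at most $2\ell$, and call the connected components *clusters*. Different clusters involve different signs. Given $(\sigma,\theta)$, they are therefore independent after the signs are averaged out.

For fixed $i$, the expected number $N_i$ of clusters with at least $i$ records is $O(N\mu^{i-1})$. By (15) and binomial tail bounds, the following hold with probability tending to one:

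- all cluster sizes are bounded by a constant;
- the support of each $\phi_k$ contains at most $C\delta^{-2}$ records.

We work on this event. Let $L_{\mathcal C}$ be the density of the treatments and outcomes in cluster $\mathcal C$, given $(\sigma,\theta)$, relative to the product of the laws $\frac12f(y)\,dy$. Let $\|\cdot\|$ be the $L_2$ norm for that product law.

**Lemma 7.** *There are functions $\tilde L_{\mathcal C}(\theta)$, polynomial in $\theta$ and free of $\sigma$, with the following properties.*

1. *They integrate to one. They equal $1+o(1)$ uniformly for real $\theta$ with all $|\theta_k|\le\delta/(2K)$.*
2. *Under either prior,*
$$\|L_{\mathcal C}-\tilde L_{\mathcal C}\|\le C\eta\delta\,1(|\mathcal C|\ge2)+C\eta^2\delta^{1/2}\,1(|\mathcal C|\ge3).$$
3. *Starting from a vector $\theta$ as in part 1, replacing one coordinate by a complex number of modulus at most $\delta$ changes $\tilde L_{\mathcal C}$ by at most $C\delta$ in norm.*

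*Proof of Lemma 7.* Expectations in this proof are over the signs. For a record $(x_i,t_i,y_i)$, put

$$\Lambda_i=\frac{\mathcal F_{x_i}'(y_i-t_i\tau/2)}{f(y_i)}-1,\qquad\tilde\Lambda_i=\frac{-uf'(y_i)+\Xi_{x_i}[u]'(y_i)}{f(y_i)} .$$

Both are uniformly $o(1)$, and

$$\|\Lambda_i\|+\|\tilde\Lambda_i\|\le C\delta^{1/2},\qquad\|\Lambda_i-\tilde\Lambda_i\|\le C\eta\delta^{1/2}.\tag{19}$$

The first bound follows from (18) and the bound on $V'$. For the second, the terms containing $V'$ cost $C\eta\delta^{1/2}$. The shifts cost $C|\tau|\delta^{-1/2}$, by (18) with $i=2$. Replacing $\Xi[b]$ by $\Xi[u]$ costs $C|b-u|\delta^{-1/2}$, because $\Xi[v]$ is affine in $v$.

With $\Omega=\prod_{i\in\mathcal C}\{1+t_iZ(x_i)\}$, we have

$$L_{\mathcal C}=E\Omega+\sum_iE[\Omega\Lambda_i]+\sum_{S\subset\mathcal C,\,|S|\ge2}E\Big[\Omega\prod_{i\in S}\Lambda_i\Big].$$

Norms multiply across records, and $\Omega=1+O(\eta)$. In the last sum, we may therefore replace $\Omega$ by 1 and each $\Lambda_i$ by $\tilde\Lambda_i$, at a total cost $C\eta\delta$.

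For the linear terms, put $c(x,x')=\sum_j\varphi_j(x)\varphi_j(x')\in[0,1]$. The signs $\xi,\xi'$ that define $\lambda_j$ satisfy

$$E\lambda_j\xi=E\lambda_j^2=E\lambda_j^2\xi'=\tfrac12,\qquad E\lambda_j=E\lambda_j\xi'=E\lambda_j^2\xi=0 .$$

The signs with $\iota\ne\iota(j)$ are independent of $Z$ and have mean zero. Hence

$$E[Z(x')\mathcal F_x]=\tfrac12c(x,x')(U_1-U_{-1}),$$

$$E[Z(x)Z(x')\mathcal F_x]=c(x,x')\{\bar F-(1-\eta^2/2)F^\circ\}.$$

Since $c(x,x)=1$ on $Q$ and $U_1=U_{-1}$ outside $Q$, we obtain the exact identities

$$E[\{1+tZ(x)\}\mathcal F_x]=U_t,\tag{20}$$

$$E[\{1+tZ(x)\}Z(x')\mathcal F_x]=t\,c(x,x')\{U_t-(1-\eta^2/2)F^\circ\}.\tag{21}$$

Differentiate these at $y-t\tau/2$. Identity (20) gives

$$E[\{1+t_iZ(x_i)\}\Lambda_i]=F_{t_i}'(y_i)/f(y_i)-1 .$$

For (21), note that $(F^\circ)'(y-t\tau/2)=f(y)-uf'(y)+O(\eta\delta f(y))$ and $E[Z(x)Z(x')]=\eta^2c(x,x')/2$. Therefore

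$$E[\{1+t_iZ(x_i)\}Z(x_l)\Lambda_i]=c(x_i,x_l)V_{x_i}'(y_i)/f(y_i)+O(\eta\delta).$$

Next,

$$\Omega=\{1+t_iZ(x_i)\}\Big\{1+\sum_{l\ne i}t_lZ(x_l)\Big\}+O(\eta^2)\,1(|\mathcal C|\ge3).$$

By (19), the remainder contributes at most $C\eta^2\delta^{1/2}$ to $E[\Omega\Lambda_i]$ in norm.

Accordingly, define

$$\tilde L_{\mathcal C}=E\Omega+\sum_i\Big\{\frac{F_{t_i}'(y_i)}{f(y_i)}-1\Big\}+\sum_{i\ne l}t_l\,c(x_i,x_l)\frac{V_{x_i}'(y_i)}{f(y_i)}+\sum_{|S|\ge2}E\prod_{i\in S}\tilde\Lambda_i .$$

For a singleton, this equals $L_{\mathcal C}$ by (20). Part 2 follows.

The term $E\Omega$ is free of $(\sigma,\theta)$, equals $1+o(1)$, and integrates to one. Every other term is polynomial in $\theta$, free of $\sigma$, uniformly $o(1)$ on the stated range, and integrates to zero. This proves part 1.

For part 3, the first two sums depend on $\theta$ only through $uf'/f$ and $\epsilon\sum_ke_k\theta_kf'/f$. They change by $O(\delta)$. By (18), each product in the last sum has norm $O(\delta)$ for all the complex values considered. ∎

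*Proof of Theorem 2.* Let $\tilde P_\theta$ have density $\prod_{\mathcal C}\tilde L_{\mathcal C}(\theta)$. Squared Hellinger distance is subadditive over products. By Lemma 7, uniformly in $(\sigma,\theta)$, the squared Hellinger distance between the true conditional law and $\tilde P_\theta$ is at most

$$C\sum_{\mathcal C}\big\{\eta^2\delta^2\,1(|\mathcal C|\ge2)+\eta^4\delta\,1(|\mathcal C|\ge3)\big\}.$$

Its expectation over the covariates is $C(N_2\eta^2\delta^2+N_3\eta^4\delta)$, which tends to zero by (15). It remains to compare the mixtures of $\tilde P_\theta$ under the two product priors.

Change the prior one coordinate at a time. Fix all coordinates except $\theta_k=z$, and put

$$\Phi(z)=\prod_{\mathcal C}\frac{\tilde L_{\mathcal C}(z)}{\tilde L_{\mathcal C}(0)} .$$

At most $C\delta^{-2}$ factors depend on $z$. Under the law with $z=0$, the factors are independent and have mean one. For complex $|z|\le\delta$, Lemma 7 gives

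$$E|\Phi(z)|^2\le(1+C\delta^2)^{C\delta^{-2}}\le C .$$

By Cauchy's formula, the coefficient of $z^i$ in $\Phi$ has $L_2$ norm at most $C\delta^{-i}$. The laws $\pi_0,\pi_1$ have equal moments below order $K$ and are supported in $|z|\le\delta/(2K)$. Changing this coordinate therefore alters the mixture, in total variation, by at most

$$C\sum_{i\ge K}(2K)^{-i}.$$

There are $O(n)$ coordinates and $K\ge\log n$, so the total change tends to zero.

The two prior mixtures of the full data thus have total variation distance $o(1)$. By Lemma 6, both priors are supported on $\mathcal P_\xi$. By (17), $\tau_0(x_0)=0$ under the first. Under the second, it is a fixed number of modulus at least $2\eta As\ge r\log^{-C}n$. An estimator with error below half of this separation identifies the prior. Under one of the priors, its error must therefore be at least that large with probability $\frac12-o(1)$. ∎
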